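\documentclass{amsproc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\Crd}{C_{\mathrm{rd}}^1}

\begin{document}

\title[The Isoperimetric Multiplier Rule on Time Scales]{A Direct Proof of the Isoperimetric\\
Multiplier Rule on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the necessary optimality condition of Ferreira and Torres for problems on time scales with one isoperimetric constraint, at a local minimizer that is not an extremal of the constraint. The multiplier is written down at the outset, and one application of the intermediate value theorem shows that it works. No implicit or inverse function theorem, multiplier rule, or DuBois-Reymond lemma is used. The integrands are $C^1$ in state and velocity, with the usual rd-continuity along curves, and their partial derivatives are bounded near the minimizer. This bound is automatic for jointly continuous partial derivatives, and an example shows that it cannot be dropped.
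\end{abstract}

\maketitle


\section{Introduction}

Hilger's calculus on time scales \cite{Hilger} treats differential and difference equations within one theory \cite{BP1,BP2}. Its variational branch goes back to Bohner \cite{Bohner}, who obtained the Euler-Lagrange equation for fixed endpoints. Ferreira and Torres \cite[Theorem~3.4]{FT} added an integral constraint. They showed that, for continuously differentiable integrands, a local minimizer of $\int L$ subject to $\int g=l$ that is not an extremal of $\int g$ satisfies the Euler-Lagrange equation of $L-\lambda g$ for some constant $\lambda$.

The proof in \cite{FT} has three stages. The DuBois-Reymond lemma supplies a variation that changes the constraint. This variation is paired with an arbitrary one, and the implicit function theorem and the Lagrange multiplier rule in the plane produce $\lambda$. A second use of the DuBois-Reymond lemma then removes the arbitrary variation. The nabla version of Almeida and Torres \cite{AT} and the delta-nabla version of Malinowska and Torres \cite{MT2} follow the same plan. In \cite{MT1}, which allows several constraints, the middle stage rests on the inverse function theorem. The finite-dimensional multiplier rule also has elementary proofs, by auxiliary minimization problems \cite{BTW,BrPr,HS}. Inserting one of these changes the middle stage and leaves the other two in place.

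Our aim is to replace all three stages by a single step. We define $\lambda$ by least squares and use the residual of the integrated Euler-Lagrange equation as the derivative of a variation. To first order, this variation preserves the constraint and lowers the cost in proportion to the squared norm of the residual. A change of sign along a segment restores the constraint exactly, so the residual must vanish. The multiplier comes out explicitly, and no arbitrary test function is needed. The argument is specific to one constraint, which is the setting of \cite{FT}.

The ideas being combined are classical. Testing a function against itself minus its mean is the usual proof of the DuBois-Reymond lemma (see \cite{Bohner} for time scales). Moving along a projected gradient and correcting along the normal to the constraint is the idea of Rosen's method \cite{Rosen}. The change of sign is the one-dimensional case of the use of Brouwer's theorem in multiplier rules, as in Halkin \cite{Halkin} (see also \cite{Blot}). What we contribute is the arrangement, in which one computation yields both the multiplier and the constant of integration.

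Section~\ref{sec:prel} fixes the notation and the regularity assumptions, and verifies the formula for the first variation. Section~\ref{sec:main} contains the proof of the optimality condition (Theorem~\ref{thm:main}). It also explains why our assumptions cover those of \cite{FT}, whether continuity there is understood jointly or uniformly in time, and shows that the condition can fail if continuity is required only at each fixed time (Example~\ref{ex:fail}).


\section{Time scale calculus and preliminaries}
\label{sec:prel}

We work on a compact time scale $\mathbb{T}\subset\mathbb{R}$ with minimum $a$ and maximum $b>a$, and write $[a,b]$ for $\mathbb{T}$. The jump operators are $\sigma(t)=\inf\{s\in\mathbb{T}:s>t\}$ and $\rho(t)=\sup\{s\in\mathbb{T}:s<t\}$, with $\sigma(b)=b$ and $\rho(a)=a$. A point $t$ is right-dense if $\sigma(t)=t$ and left-dense if $\rho(t)=t$. The set $[a,b]^\kappa$ is obtained by removing $b$ when $\rho(b)<b$, and $[a,b]^{\kappa^2}=([a,b]^\kappa)^\kappa$. We write $y^\sigma=y\circ\sigma$, and $y^\Delta$ for the delta derivative. A function is \emph{rd-continuous} if it is continuous at right-dense points and has finite left limits at left-dense points. The space $\Crd$ consists of the functions $y:[a,b]\to\mathbb{R}$ for which $y^\Delta$ exists and is rd-continuous on $[a,b]^\kappa$.

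We use the following basic facts (see \cite[Chapter~1]{BP1} and, for the last one, \cite[Chapter~5]{BP2}).
\begin{itemize}
\item A delta differentiable function $y$ is continuous, $y^\sigma$ is rd-continuous, and the product rule reads $(yz)^\Delta=y^\Delta z^\sigma+yz^\Delta$.
\item An rd-continuous function $p$ on $[a,b]^\kappa$ is bounded, and $t\mapsto\int_a^tp\,\Delta\tau$ has delta derivative $p$. The integral is linear and monotone, and $\int_a^by^\Delta\Delta t=y(b)-y(a)$ for $y\in\Crd$.
\item If rd-continuous functions $p_n$ are uniformly bounded and tend to $0$ pointwise, then $\int_a^bp_n\,\Delta t\to0$ (bounded convergence).
\end{itemize}
For rd-continuous $p$ and $q$, put $\langle p,q\rangle=\int_a^bpq\,\Delta t$. This is an inner product. Indeed, if $\langle p,p\rangle=0$, then the nondecreasing function $\int_a^tp^2\Delta\tau$ vanishes identically, and so does its derivative $p^2$ on $[a,b]^\kappa$.

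Fix $y_\ast\in\Crd$. For an integrand $f(t,x,v)$ on $[a,b]^\kappa\times\mathbb{R}^2$ we abbreviate $f[y](t)=f(t,y^\sigma(t),y^\Delta(t))$, and we make two assumptions.
\begin{itemize}
\item[(H1)] For each $t$, the function $f(t,\cdot,\cdot)$ is $C^1$. For each $y\in\Crd$, the functions $f[y]$, $f_x[y]$ and $f_v[y]$ are rd-continuous.
\item[(H2)] There are $r,M>0$ such that $|f_x|,|f_v|\leq M$ at all points $(t,x,v)$ with $|x-y_\ast^\sigma(t)|+|v-y_\ast^\Delta(t)|\leq r$.
\end{itemize}
Condition (H2) holds by compactness when $f_x$ and $f_v$ are continuous on $[a,b]^\kappa\times\mathbb{R}^2$; see also \S\ref{sub:reg}. Define
\begin{equation}
\label{eq:E}
E_f(t)=f_v[y_\ast](t)-\int_a^tf_x[y_\ast](\tau)\,\Delta\tau-c_f,\qquad t\in[a,b]^\kappa,
\end{equation}
where the constant $c_f$ is chosen so that $\int_a^bE_f\,\Delta t=0$. The function $E_f$ is rd-continuous and depends linearly on $f$.

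Let $V=\{\eta\in\Crd:\eta(a)=\eta(b)=0\}$, with the norm $|\eta|_1=\sup_{[a,b]^\kappa}(|\eta^\sigma|+|\eta^\Delta|)$. The next lemma is the usual differentiation under the integral sign, which every proof mentioned above also needs. We include the verification.

\begin{lemma}
\label{lem:var}
Let $f$ satisfy \textup{(H1)} and \textup{(H2)}, and put $\Phi(y)=\int_a^bf[y]\,\Delta t$. Then $\eta\mapsto\Phi(y_\ast+\eta)$ is continuous in a neighborhood of $0$ in $V$, and
\[
\Phi(y_\ast+\eta)=\Phi(y_\ast)+\langle E_f,\eta^\Delta\rangle+o(|\eta|_1)\qquad\text{as }\eta\to0\text{ in }V.
\]
\end{lemma}

\begin{proof}
For $|\eta|_1,|\zeta|_1\leq r$, the mean value theorem in $(x,v)$ gives
\[
\bigl|f[y_\ast+\eta]-f[y_\ast+\zeta]\bigr|\leq M|\eta-\zeta|_1,
\]
and continuity follows. For $0<|\eta|_1\leq r$, the quotient
\[
\frac{f[y_\ast+\eta]-f[y_\ast]-f_x[y_\ast]\eta^\sigma-f_v[y_\ast]\eta^\Delta}{|\eta|_1}
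\]
is therefore bounded by $2M$. It tends to $0$ at each $t$ as $\eta\to0$, because $f(t,\cdot,\cdot)$ is differentiable. By bounded convergence, so does its integral. Finally, with $P(t)=c_f+\int_a^tf_x[y_\ast]\,\Delta\tau$, the product rule gives
\[
f_x[y_\ast]\eta^\sigma+f_v[y_\ast]\eta^\Delta=(P\eta)^\Delta+E_f\,\eta^\Delta,
\]
and $(P\eta)^\Delta$ has integral zero since $\eta(a)=\eta(b)=0$.
\end{proof}


\section{Main results}
\label{sec:main}

The optimality condition is proved in \S\ref{sub:iso}. In \S\ref{sub:reg} we compare (H1) and (H2) with the assumptions of \cite{FT}.


\subsection{Isoperimetric problems}
\label{sub:iso}

Given integrands $L$, $g$ and real numbers $y_a$, $y_b$, $l$, consider the problem of minimizing
\[
J(y)=\int_a^bL(t,y^\sigma(t),y^\Delta(t))\,\Delta t
\]
over $y\in\Crd$, subject to
\begin{equation}
\label{eq:cons}
y(a)=y_a,\qquad y(b)=y_b,\qquad I(y)=\int_a^bg(t,y^\sigma(t),y^\Delta(t))\,\Delta t=l.
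\end{equation}
Let $\|\cdot\|$ be any norm on $\Crd$.

\begin{definition}
A function $y\in\Crd$ satisfying \eqref{eq:cons} is \emph{admissible}. An admissible $y_\ast$ is a \emph{local minimizer} if, for some $\delta>0$, every admissible $y$ with $\|y-y_\ast\|<\delta$ has $J(y)\geq J(y_\ast)$.
\end{definition}

\begin{definition}
An admissible $y_\ast$ is an \emph{extremal} for $I$ if $g_v[y_\ast](t)-\int_a^tg_x[y_\ast]\,\Delta\tau$ is constant on $[a,b]^\kappa$, that is, if $E_g=0$.
\end{definition}

\begin{theorem}[cf.\ {\cite[Theorem~3.4]{FT}}]
\label{thm:main}
Let $y_\ast$ be a local minimizer that is not an extremal for $I$, and let $L$ and $g$ satisfy \textup{(H1)} and \textup{(H2)}. Put
\[
\lambda=\frac{\langle E_L,E_g\rangle}{\langle E_g,E_g\rangle},\qquad F=L-\lambda g.
\]
Then
\begin{equation}
\label{eq:int}
F_v[y_\ast](t)=c_F+\int_a^tF_x[y_\ast](\tau)\,\Delta\tau\qquad\text{for all }t\in[a,b]^\kappa.
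\end{equation}
Consequently,
\begin{equation}
\label{eq:EL}
\bigl(F_v[y_\ast]\bigr)^\Delta(t)-F_x[y_\ast](t)=0\qquad\text{for all }t\in[a,b]^{\kappa^2},
\end{equation}
where, if $b\notin[a,b]^\kappa$, the value of $F_v[y_\ast]$ at $b$ is defined by the right side of \eqref{eq:int}.
\end{theorem}

\begin{proof}
Since $E_g\neq0$, the number $\lambda$ is well defined, and $E_F=E_L-\lambda E_g$ is orthogonal to $E_g$. We must show that $E_F=0$. Consider the segment of variations
\[
\eta_s(t)=\int_a^t(sE_g-E_F)\,\Delta\tau,\qquad -1\leq s\leq1.
\]
They lie in $V$, because $E_g$ and $E_F$ have integral zero. As $\eta_s$ is affine in $s$, it is continuous and bounded on $-1\leq s\leq 1$ in every norm. Lemma~\ref{lem:var}, applied to $g$ and to $F$, and the orthogonality give
\begin{align}
I(y_\ast+\varepsilon\eta_s)-l&=\varepsilon s\langle E_g,E_g\rangle+o(\varepsilon),\label{eq:I}\\
(J-\lambda I)(y_\ast+\varepsilon\eta_s)-(J-\lambda I)(y_\ast)&=-\varepsilon\langle E_F,E_F\rangle+o(\varepsilon)\label{eq:J}
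\end{align}
as $\varepsilon\downarrow0$, uniformly in $s$.

For small $\varepsilon>0$, the left side of \eqref{eq:I} is continuous in $s$, negative at $s=-1$ and positive at $s=1$. It therefore vanishes at some $s=s(\varepsilon)$. For this $s$ the function $y_\ast+\varepsilon\eta_s$ is admissible, so the left side of \eqref{eq:J} equals $J(y_\ast+\varepsilon\eta_s)-J(y_\ast)$, which is nonnegative for small $\varepsilon$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$, we get $\langle E_F,E_F\rangle\leq0$. Hence $E_F=0$, which is \eqref{eq:int}. Delta differentiation gives \eqref{eq:EL}.
\end{proof}

\begin{remark}
Replacing $L$ by $-L$ gives the same conclusion for local maximizers. Since \eqref{eq:int} says that $E_L=\lambda E_g$, no other multiplier satisfies it.
\end{remark}

\begin{remark}
The convention at $b$ matters only if $\rho(b)<b$ and $\rho(b)$ is left-dense. Then $\rho(b)$ belongs to $[a,b]^{\kappa^2}$, and the delta derivative there calls for a value at $b$, where $F_v[y_\ast]$ has none. The same convention is implicit in \cite{FT}, where \eqref{eq:EL} is also obtained by differentiating \eqref{eq:int}.
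\end{remark}


\subsection{The regularity assumptions}
\label{sub:reg}

In \cite{FT} the integrands satisfy (H1), and $f_x$, $f_v$ (for $f=L,g$) are said to be continuous, without specifying how this continuity depends on $t$. There are two usual meanings, and both imply (H2). Let $K\subset\mathbb{R}^2$ be a compact set containing all points within distance $1$ of the bounded set $\{(y_\ast^\sigma(t),y_\ast^\Delta(t)):t\in[a,b]^\kappa\}$.
\begin{itemize}
\item If $f_x$ and $f_v$ are jointly continuous, they are bounded on $[a,b]^\kappa\times K$.
\item If they are continuous in $(x,v)$ uniformly in $t$, they are uniformly equicontinuous on $K$. For small $r$ they then differ by at most $1$ from the bounded functions $f_x[y_\ast]$ and $f_v[y_\ast]$ at the points considered in (H2).
\end{itemize}
With either meaning, Theorem~\ref{thm:main} thus contains \cite[Theorem~3.4]{FT}. In both cases the quotient in the proof of Lemma~\ref{lem:var} tends to zero uniformly in $t$, by the mean value theorem, so even bounded convergence can be dispensed with.

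One might instead ask only for continuity at each fixed $t$, that is, for (H1) alone. The statement is then false.

\begin{example}
\label{ex:fail}
Let $\mathbb{T}=\{t\in\mathbb{R}:-1\leq t\leq0\}\cup\{1,2\}$. Choose a smooth function $\chi$ with $\chi(u)=0$ for $u\leq1$ and $\chi(u)=1$ for $u\geq2$, and put $W(t,x)=x\,\chi(x^2/|t|)$ for $t<0$. Take $y_a=y_b=l=0$, $g(t,x,v)=tv$, and
\[
L(t,x,v)=
\begin{cases}
W_t(t,x)+W_x(t,x)\,v&\text{if }t<0,\\
v&\text{if }t\in\{0,1\}.
\end{cases}
\]
Both integrands are smooth in $(x,v)$ for each $t$. Every $y\in\Crd$ is Lipschitz, so as $t\uparrow0$ the ratio $y(t)^2/|t|$ tends to $0$ if $y(0)=0$, and to $\infty$ otherwise. For $t<0$ close to $0$, the function $W$ therefore agrees near $(t,y(t))$ with $0$ in the first case and with $x$ in the second. Accordingly, $(L[y],L_x[y],L_v[y])$ equals $(0,0,0)$ or $(y^\Delta,0,1)$ there, and (H1) holds.

In both cases $W(t,y(t))\to y(0)$ as $t\uparrow0$. Since $L[y]$ is the derivative of $W(t,y(t))$ for $t<0$, every admissible $y$ has
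\[
J(y)=\bigl(y(0)-W(-1,0)\bigr)+\bigl(y(2)-y(0)\bigr)=0.
\]
Thus $y_\ast=0$ is a minimizer. It is not an extremal for $I$, because $g_x=0$ and $g_v=t$. For every $\lambda$, however, the function $(L-\lambda g)_v[y_\ast]$ equals $-\lambda t$ for $t<0$ and equals $1$ at $t=0$. It is discontinuous, hence not delta differentiable, at the point $0\in[a,b]^{\kappa^2}$. So \eqref{eq:EL} fails for every $\lambda$.
\end{example}


\end{document}
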